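# Two Variables Suffice: The Exact Logical Expressiveness of GNNs with Readout over Multi-Relational and Temporal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with global readout capture every node classifier of the two-variable counting logic $\mathcal{FOC}_2$. The converse fails even for first-order classifiers, and exact descriptions have so far required restrictions on the graphs or on the networks. We give a description that restricts neither. Let FO+C be first-order logic with counting terms. We prove that an FO+C classifier on undirected graphs is captured by a GNN with readout if and only if it is definable with two node variables. On multi-relational graphs, the same logic describes R²-GNNs after the graph transformation of Chen and Wang, and its modal fragment describes them without the transformation. We obtain corresponding logics for three temporal architectures. The networks may use arbitrary functions, and one formula works for all graph sizes. The proof rebuilds, in constant parallel time, a graph with the same $L$-round colours as the input from the statistics of round $L+1$. It also shows that message passing has only polynomial overhead: if some GNN captures a classifier that has small circuits, then small ReLU GNNs compute it.

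## 1 Introduction

A graph neural network classifies a node by repeatedly combining its features with those of its neighbours. With a global readout, it also uses a summary of the whole graph. The nodes that such networks can tell apart are described by the Weisfeiler–Leman test (Morris et al., 2019; Xu et al., 2019). It is harder to say which classifiers one network can compute on all graphs.

Barceló et al. (2020) answered this for networks without readout: a first-order (FO) classifier is captured exactly when it is definable in graded modal logic. They proved that networks with readout capture $\mathcal{FOC}_2$, and asked whether this logic plays the same role. Chen and Wang (2023) extended the study to multi-relational and temporal graphs. They introduced the R²-GNN framework and a graph transformation $F$, and proved that R²-GNN$\circ F=\mathcal{FOC}_2$ on graphs of bounded size.

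The size bound cannot be dropped, even for FO classifiers. Hauke and Wałęga (2026) showed that a network with readout recognises linear orders, which $\mathcal{FOC}_2$ cannot do. Funk and Kojelis (2026) achieved this with sums and ReLU, and left a tight logical characterisation open. Two questions remain. (1) Which logic describes GNNs with readout on all graphs? (2) If a simple classifier is captured by a network with arbitrary functions, can a small standard network compute it?

The linear order suggests what $\mathcal{FOC}_2$ lacks. A tournament is a linear order exactly when no two nodes have the same out-degree. This condition uses only two node variables, but it compares two counts. We therefore work in the standard logic FO+C, in which counts are terms, and show that a third node variable is never needed. Our contributions are the following.

- We determine the FO+C classifiers captured by R²-GNNs on all multi-relational graphs. They form the modal fragment of FO+C with global counting (Theorem 2).
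- With the transformation $F$, they form the two-variable fragment $\mathrm{FO^2{+}C}$ (Theorem 7). In the setting of Barceló et al., no transformation is needed. In particular, an FO classifier is captured there if and only if it is definable in $\mathrm{FO^2{+}C}$.
- Any threshold circuit for a captured classifier can be turned into a ReLU network with sum aggregation, with polynomial overhead in size and constant-factor overhead in depth (Theorem 5).
- We give exact logics for the three nested temporal architectures of Chen and Wang (Theorem 8).

## 2 Preliminaries

### 2.1 Multi-relational Graphs

Fix finite sets $P_1$ of unary predicates and $P_2$ of relations. A *graph* $G$ has a finite nonempty node set $V$, unary facts over $P_1$, and triples $(v,r,w)$ with $r\in P_2$. To cover the conventions in the literature, each relation is declared to be of one of three kinds:

- *undirected*: symmetric and without loops;
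- *two-way*: arbitrary, with a second symbol in $P_2$ for its inverse;
- *one-way*: arbitrary.

"All graphs" means all graphs obeying these declarations. We write $n=|V|$, $[n]=\{0,\dots,n-1\}$ and $N_r(v)=\{w:(v,r,w)\in G\}$. For $v\ne w$, the *pair type* $\mathrm{tp}(v,w)$ lists the relations from $v$ to $w$ and those from $w$ to $v$. A *classifier* assigns a truth value to each pair $(G,v)$.

### 2.2 Graph Neural Networks

An **R²-GNN** with $L$ layers starts from the Boolean vector $\mathbf x_v^{(0)}$ of unary facts of $v$ and computes

$$\mathbf x_v^{(i)}=C^{(i)}\Big(\mathbf x_v^{(i-1)},\ \big(A_r^{(i)}\{\!\{\mathbf x_w^{(i-1)}:w\in N_r(v)\}\!\}\big)_{r\in P_2},\ R^{(i)}\{\!\{\mathbf x_w^{(i-1)}:w\in V\}\!\}\Big).$$

A final function maps $\mathbf x_v^{(L)}$ to a truth value. All these functions are arbitrary. For one undirected relation, this is the ACR-GNN of Barceló et al. In a **0/1-GNN**, aggregation and readout are sums, and each $C^{(i)}$ is an integer affine map followed by $z\mapsto\min(1,\max(0,z))$.

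**Colour refinement.** A *view* specifies an initial colour $\chi_0(v)$ and finitely many neighbourhoods $N_\sigma(v)$.

- In the *plain view*, $\chi_0(v)$ lists the unary facts of $v$, and the neighbourhoods are the sets $N_r(v)$.
- In the *full view*, $\chi_0(v)$ also lists the loops at $v$, and $N_\sigma(v)=\{w\ne v:\mathrm{tp}(v,w)=\sigma\}$ for each pair type $\sigma$.

In either view, put

$$\chi_{\ell+1}(v)=\Big(\chi_\ell(v),\big(\{\!\{\chi_\ell(w):w\in N_\sigma(v)\}\!\}\big)_\sigma\Big).$$

We write $(G,v)\equiv_L(G',v')$ if some bijection between the node sets preserves $\chi_L$ and maps $v$ to $v'$.

### 2.3 Logic Formulas

The logic $\mathcal{FOC}_2$ has two variables and quantifiers $\exists^{\ge c}$ for constants $c$.

The logic **FO+C** (see Grohe, 2024) has node variables and number variables. Terms are built from $0$, $1$ and number variables by $+$, $\cdot$ and the counting construct

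$$\#(z_1,\dots,z_a,\ i_1<\theta_1,\dots,i_b<\theta_b).\varphi .$$

This term counts the tuples of nodes $\bar z$ and numbers $\bar i$ that respect the bounds and satisfy $\varphi$. Formulas are Boolean combinations of graph atoms, node equalities and inequalities $\theta\le\theta'$. Node quantifiers and bounded number quantifiers are abbreviations, so FO is contained in FO+C.

The fragment $\mathrm{FO^2{+}C}$ uses only the node variables $x,y$, and any number of number variables.

The modal fragment with global counting, $\mathrm{MFO{+}C}^g$, restricts $\mathrm{FO^2{+}C}$ further. Node variables are counted only in terms of the forms

$$\#(y,\bar i<\bar\theta).\big(r(x,y)\wedge\varphi\big)\qquad\text{and}\qquad\#(y,\bar i<\bar\theta).\varphi,$$

where $x$ is not free in $\varphi$ or $\bar\theta$, and in the same forms with $x,y$ exchanged. We call $r(x,y)$ a *guard*, and the second form *global counting*. Binary atoms occur only as guards, and node equalities do not occur.

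A formula whose only free variable is $x$ defines a classifier.

### 2.4 Inclusion and Equality Relationships

The name of a logic or architecture also denotes its set of classifiers. Inclusions, intersections and equalities *on a class* $\mathcal G$ refer to the restrictions of these classifiers to $\mathcal G$. If no class is named, we mean all graphs.

R²-GNNs compute every property of $n$, so they define uncountably many classifiers. A description by a logic must therefore be relative to a background logic. Ours is FO+C, and the statements relative to FO follow from it.

## 3 Related Work

Kuusisto and Lutz (2026) survey the connections between GNNs and logic. Exact results with counting readout are known for bounded aggregation and readout (Cuenca Grau et al., 2026) and for eventually constant activations (Benedikt et al., 2024). Relative to FO, they are known for bounded degree and for bounded local aggregation (Funk and Kojelis, 2026).

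Grohe (2024) translates rational piecewise linear networks into a guarded fragment of $\mathrm{FO^2{+}C}$. He also matches polynomial-size network families with that fragment extended by built-in relations. These translations simulate the arithmetic of a given network. They do not apply to arbitrary functions, and do not show that a captured FO classifier has a small network. Our modal fragment is that of Grohe and Rosenbluth (2024), with Grohe's global counting added.

The closest precedent for our method is Otto (1997). He reconstructs a structure from its *stable* two-variable counting invariant in polynomial time, and so obtains a logic for the invariant polynomial-time queries. Kiefer et al. (2015) give explicit circulant constructions, and Rosenbluth and Grohe (2025) prove a related completeness result for recurrent GNNs. We follow Otto's plan of evaluating a query on a rebuilt structure. Our colouring need not be stable, however, and our reconstruction must have constant depth.

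Several smaller ingredients also have precedents. Refinement rounds have constant-depth threshold circuits (Grohe and Verbitsky, 2006). Hashing is used to shorten messages by Aamand et al. (2022) and by Grohe and Rosenbluth (2024). Parallel realisation of ordinary degree sequences was studied by Arikati and Maheshwari (1996). Lemma 15 adapts the classical exchange argument for equitable edge colourings (de Werra, 1971).

## 4 Logic Expressiveness of R²-GNN in Multi-relational Graphs

The counterexamples of Hauke and Wałęga and of Funk and Kojelis store unbounded numbers in their features. We first show that $\mathcal{FOC}_2$ is too weak even for networks whose features are all Boolean.

**Proposition 1.** *On undirected graphs with three unary predicates, some FO classifier is captured by a 0/1-GNN and is not in $\mathcal{FOC}_2$.*

Once counts are available as terms, the description becomes exact.

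**Theorem 2.** $\ \text{R}^2\text{-GNN}\cap\mathrm{FO{+}C}=\mathrm{MFO{+}C}^g$.

The difficult direction starts from a formula $\varphi$ with many node variables that happens to be captured by a network. We cannot translate the network, since its functions may be uncomputable. Instead, we define a second graph whose nodes are numbers and which the network cannot distinguish from the input. On that graph, $\varphi$ can be evaluated with number variables.

**Theorem 3.** *Fix a view and $L\ge1$. Let $\mathcal L$ be $\mathrm{MFO{+}C}^g$ for the plain view and $\mathrm{FO^2{+}C}$ for the full view. There are $\mathcal L$-formulas without free node variables that define, in every graph $G$, a graph $G^*$ on $[n]$. There is also an $\mathcal L$-term $\mathrm{pos}(x)$ such that, for every node $v$,*

$$(G,v)\equiv_L\big(G^*,\mathrm{pos}(v)\big).$$

The core of the proof is a statement about degrees. Let $\Sigma$ be a finite set of symbols with an involution $\sigma\mapsto\bar\sigma$, called conjugation. A *$\Sigma$-graph* on $U$ gives each ordered pair of distinct nodes a symbol $e(v,w)$, with $e(w,v)=\overline{e(v,w)}$. Let $\deg(v,A)\in\mathbb N^\Sigma$ be the multiset of symbols $e(v,w)$ for $w\in A\setminus\{v\}$, and let $\deg(v)=\deg(v,U)$.

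**Lemma 4 (Reconstruction).** *Fix $\Sigma$. Let $e$ be a $\Sigma$-graph on $[n]$, and let $\mathcal A$ be a partition of $[n]$ such that $\deg$ is constant on each class. Given only $\mathcal A$ and the table of vectors $\deg(v,A)$ for $v\in[n]$ and $A\in\mathcal A$, fixed formulas with only number variables define a $\Sigma$-graph on $[n]$ in which every node has the same degree as in $e$.*

The table matters. From degrees alone, reconstruction is NP-hard already for arrays with three symbols (Dürr et al., 2012). One more refinement round supplies the table, and with it the problem has constant depth.

The construction has three steps. We first make every degree correct up to a bounded error. We then cut the classes into cells of bounded size in which the errors cancel. Finally, we repair all cells of the same size at once. Two cells compete for the pairs between them, and Lemma 14 lets them make their choices independently.

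The same construction answers our second question. A circuit for a classifier reads the facts of a graph on $[n]$ and the index of a node. It need not treat nodes symmetrically.

**Theorem 5.** *Let $c$ be captured by an R²-GNN with $L\ge1$ layers. Suppose that on $n$-node graphs, $c$ has a threshold circuit of size $S$ and depth $\Delta\ge1$. Then $c$ is computed on these graphs by an R²-GNN with $O(L)$ layers, sum aggregation and sum readout, whose combination functions are ReLU networks of size $O(S)+n^{O(1)}$ and depth $O(\Delta)$.*

Thus every captured FO classifier has a family of ReLU networks of polynomial size and bounded depth, one network for each $n$.

There is also a consequence for randomised networks. On undirected graphs, polynomial-weight bounded-depth families of ReLU GNNs with readout and random initialisation compute only classifiers in $\mathsf{TC}^0$ (Grohe, 2024, Theorem 1.3). By Theorem 5, the randomness can be removed at polynomial cost whenever some R²-GNN captures the classifier.

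## 5 R²-GNN and $\mathrm{FO^2{+}C}$ over Transformed Multi-relational Graphs

An R²-GNN cannot tell whether two relations lead to the same neighbour. Chen and Wang repair this with the following transformation, in which we make the treatment of loops explicit.

**Definition 6.** The graph $F(G)$ keeps the nodes and unary facts of $G$. It marks these nodes as *primal* and records their loops as further unary facts. For distinct $a,b$ joined by some relation, it has new nodes $ab$ and $ba$. Undirected *aux1* edges join $a$ to $ab$ and $b$ to $ba$, and an undirected *aux2* edge joins $ab$ to $ba$. Each triple $(a,r,b)$ with $a\ne b$ becomes $(ab,r,ba)$, and there are no other edges. A classifier in R²-GNN$\circ F$ runs an R²-GNN on $F(G)$ and reads the result at the primal nodes.

**Theorem 7.** $\ (\text{R}^2\text{-GNN}\circ F)\cap\mathrm{FO{+}C}=\mathrm{FO^2{+}C}$. *This also holds on every class that is closed under $\equiv_L$ in the full view for some $L$.*

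In Theorems 2 and 7, the restricted formula is computed from $\varphi$ and the number of layers alone.

**Corollary 7.1.** *An FO classifier is captured by an R²-GNN if and only if it is definable in $\mathrm{MFO{+}C}^g$. It is in R²-GNN$\circ F$ if and only if it is definable in $\mathrm{FO^2{+}C}$.*

Suppose that all relations are undirected, and call a graph *simple* if at most one relation joins any two nodes.

**Corollary 7.2.** *On the class of all simple graphs, $\text{R}^2\text{-GNN}\cap\mathrm{FO{+}C}=\mathrm{FO^2{+}C}$. In particular, an FO+C classifier on undirected graphs is captured by an ACR-GNN if and only if it is definable in $\mathrm{FO^2{+}C}$.*

## 6 Temporal Graphs

Fix $T$. A temporal graph is a sequence of graphs $G_1,\dots,G_T$ on one node set. Its collapse $H$ is the static graph with a copy $p^t$ of each predicate $p$ for each time $t$. Formulas are evaluated on the collapse.

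An R²-TGNN runs one R²-GNN on each snapshot in turn. The input at time $t$ consists of the unary facts of $G_t$ and the output at time $t-1$. Call an $\mathrm{MFO{+}C}^g$ formula *chronological* if a counting term guarded by $r^t$ contains only predicates of times at most $t$.

**Theorem 8.** *On all temporal graphs with $T$ snapshots:*

1. *R²-TGNN $\cap$ FO+C is the chronological fragment of $\mathrm{MFO{+}C}^g$;*
2. $(\text{R}^2\text{-GNN}\circ H)\cap\mathrm{FO{+}C}=\mathrm{MFO{+}C}^g$;
3. $(\text{R}^2\text{-GNN}\circ F\circ H)\cap\mathrm{FO{+}C}=\mathrm{FO^2{+}C}$.

Chen and Wang (2023, Theorems 15 and 16) identify the third architecture with the *time-then-graph* framework of Gao and Ribeiro (2022), equipped with readout.

## 7 Conclusion

Within first-order logic with counting, message passing with readout corresponds exactly to two node variables. On multi-relational graphs, the transformation $F$ accounts for the difference between the modal and the full two-variable fragment.

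Two limits should be kept in mind. Corollary 7.1 describes the captured FO classifiers by a logic with counting terms; it does not exhibit them as a syntactic fragment of FO. Also, Theorem 5 gives one ReLU network for each graph size, and we do not characterise the power of a single ReLU network.

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- S. Arikati and A. Maheshwari. Realizing degree sequences in parallel. *SIAM J. Discrete Math.*, 1996.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter and J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.
- M. Benedikt, C.-H. Lu, B. Motik and T. Tan. Decidability of graph neural networks via logical characterizations. ICALP, 2024.
- Y. Chen and D. Wang. Calibrate and boost logical expressiveness of GNN over multi-relational and temporal graphs. NeurIPS, 2023. arXiv:2311.01647.
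- B. Cuenca Grau, E. Feng and P. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. AAAI, 2026.
- D. de Werra. Equitable colorations of graphs. *Rev. Française Informat. Recherche Opérationnelle*, 1971.
- C. Dürr, F. Guiñez and M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard. *SIAM J. Discrete Math.*, 2012.
- M. Funk and D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.
- J. Gao and B. Ribeiro. On the equivalence between temporal and static equivariant graph representations. ICML, 2022.
- M. Grohe. The descriptive complexity of graph neural networks. *TheoretiCS*, 2024. arXiv:2303.04613.
- M. Grohe and E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- M. Grohe and O. Verbitsky. Testing graph isomorphism in parallel by playing a game. ICALP, 2006.
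- S. Hauke and P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². AAAI, 2026. arXiv:2508.06091.
- S. Kiefer, P. Schweitzer and E. Selman. Graphs identified by logics with counting. arXiv:1503.08792, 2015.
- A. Kuusisto and C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- M. Otto. Canonization for two variables and puzzles on the square. *Ann. Pure Appl. Logic*, 1997.
- E. Rosenbluth and M. Grohe. Repetition makes perfect: recurrent graph neural networks match message passing limit. Preprint, 2025.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

# Appendix

## A Preliminaries for Proofs

The first two lemmas are the usual links between networks, formulas and colour refinement, in the form we need.

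**Lemma 9.** *An $L$-layer R²-GNN is invariant under $\equiv_L$ in the plain view. Conversely, on any class, every classifier that is invariant under some $\equiv_L$ in the plain view is captured by an R²-GNN. Both statements also hold for R²-GNN$\circ F$ and the full view.*

*Proof.* Take two graphs with the same multiset of colours $\chi_L$. By induction on $i\le L$, the feature $\mathbf x_v^{(i)}$ is a function of $\chi_i(v)$, and the function is the same in both graphs. Indeed, the neighbour multisets at layer $i+1$ are determined by $\chi_{i+1}(v)$, and the two readouts agree.

With $F$, add to the induction that the feature of $ab$ is a function of the triple $(\chi_i(a),\mathrm{tp}(a,b),\chi_i(b))$. This triple determines the features of the two neighbours $a$ and $ba$, and the relations leading to them. The colour $\chi_{i+1}(a)$ determines the multiset of triples of the neighbours of $a$. Taking the union over all $a$ shows that the readouts agree.

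For the converse, encode colours and multisets injectively by natural numbers. The network computes $\chi_L(v)$ and reads out the multiset of these colours. These data determine the $\equiv_L$-class of $(G,v)$, and hence the answer.

In the plain view, a refinement round takes one layer. In $F(G)$, each node $ab$ first learns $\mathrm{tp}(a,b)$ from its own outgoing relations and those of $ba$. A round then sends the colour of $b$ along the path $b,ba,ab,a$ and tags it with the pair type. The multiset for the empty pair type is obtained by subtraction from a readout over the primal nodes. ∎

**Lemma 10.** *Every $\mathrm{MFO{+}C}^g$ classifier is invariant under some $\equiv_L$ in the plain view. Every $\mathrm{FO^2{+}C}$ classifier is invariant under some $\equiv_L$ in the full view.*

*Proof.* Let $L$ bound the nesting depth of counting terms. Fix the multiset of colours $\chi_L$, and use induction on expressions of depth $\ell\le L$.

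In the modal case, the value of an expression at $v$ depends only on its number arguments and $\chi_\ell(v)$. A guarded count sums such values over $N_r(v)$, so it is determined by $\chi_{\ell+1}(v)$. A global count is determined by the fixed multiset.

In the two-variable case, the value at $(v,w)$ depends only on the number arguments, the colours $\chi_\ell(v)$ and $\chi_\ell(w)$, whether $v=w$, and otherwise $\mathrm{tp}(v,w)$. A sum of such values over $w$ is determined by $\chi_{\ell+1}(v)$. A further sum over $v$ is determined by the fixed multiset. ∎

**Computing with numbers.** To *compute* an object from tables of numbers will mean to define it from these tables by fixed formulas and terms with only number variables. All numbers involved are polynomially bounded in $n$. Negative integers are represented as differences. The following operations are available.

- Bounded sums, since $\sum_{i<\theta}\theta'(i)=\#(i<\theta,\,j<\theta'(i)).(0\le0)$.
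- The rank of an element in a definable set, and the element of a given rank.
- The lexicographically least tuple satisfying a definable condition, provided that the tuple has fixed length and polynomially bounded entries. This includes quotients, remainders and modular inverses.
- Any fixed finite look-up table.

We may compose a fixed number of computations. We may also run one computation on polynomially many instances at once, by naming the instance with free number variables.

**Lemma 11 (Ranking).** *Let $m\ge1$ be a closed term, and let $a(x,i)$ be a term with values at most $n$ for $i<m$. Using only operations on numbers and global counting, one can build from them a term $\mathrm{rk}(x)$ with values in $[n]$ such that*

$$\mathrm{rk}(v)=\mathrm{rk}(w)\iff a(v,i)=a(w,i)\text{ for all }i<m.$$

*Proof.* Let $p$ be the least prime above $(n^2+1)m$. It is polynomially bounded by Bertrand's postulate. For $1\le t\le p-m$, put

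$$h_t(v)=\sum_{i<m}a(v,i)\,(t+i)^{-1}\bmod p .$$

Suppose that the vectors of $v$ and $w$ differ. Then

$$\sum_{i<m}\big(a(v,i)-a(w,i)\big)\prod_{j<m,\ j\ne i}(t+j)$$

is a nonzero polynomial in $t$ over $\mathbb F_p$. To see this, evaluate it at $t=-i$ for a coordinate $i$ where the vectors differ. Its degree is less than $m$, so $h_t(v)=h_t(w)$ for fewer than $m$ values of $t$. There are more than $n^2m$ values of $t$. Hence some $t$ is *good*, meaning that it separates all distinct vectors.

A value $t$ fails to be good exactly when there are numbers $h<p$, $i<m$ and $d<d'\le n$ such that

$$\exists y\,\big(h_t(y)=h\wedge a(y,i)=d\big)\ \wedge\ \exists y\,\big(h_t(y)=h\wedge a(y,i)=d'\big).$$

Take the least good $t$. Let $\mathrm{rk}(x)$ count the numbers $h<h_t(x)$ that satisfy $\exists y\,(h_t(y)=h)$. ∎

## B Proof of Proposition 1

Let $\alpha$ say the following:

- the three predicates partition the nodes into hubs, mids and tops;
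- there are exactly two hubs;
- each mid has exactly one hub neighbour and exactly one top neighbour;
- each top has exactly three mid neighbours.

Let $\varphi$ say that $\alpha$ holds and that, for some hub $h$, every top has exactly two mid neighbours adjacent to $h$. This FO sentence defines a classifier that ignores its node.

Call a hub *heavy* if twice its number of mid neighbours exceeds the total number of mids. Under $\alpha$, at most one hub is heavy. If $\varphi$ holds with $t\ge1$ tops, then $h$ is adjacent to $2t$ of the $3t$ mids, so it is heavy. Hence $\varphi$ holds if and only if $\alpha$ holds and every top has exactly two mid neighbours with a heavy neighbour. This equivalence is also true when there are no tops.

The latter condition is built from Boolean operations and integer linear inequalities in neighbour sums and global sums of Boolean features. For an integer $z$, the value $\min(1,\max(0,z))$ is the truth value of $z\ge1$. So a 0/1-GNN computes $\varphi$.

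Now fix $m\ge1$. Take two graphs that satisfy $\alpha$, have $2m$ tops, and have only the edges that $\alpha$ requires. In the first, every top has two mids at the first hub. In the second, $m$ tops have two mids at the first hub, and the other $m$ have two mids at the second hub. Only the first graph satisfies $\varphi$.

For a node and a label, count the neighbours with that label and the other non-neighbours with that label. After truncation at $m$, these counts depend only on the two labels, and they agree in the two graphs. Indeed, the only counts that vary are those from a hub to the mids, and these are all at least $2m$.

By induction, the truth of an $\mathcal{FOC}_2$ formula with thresholds at most $m$ at a pair $(v,w)$ of either graph depends only on the labels of $v,w$ and on whether they are equal or adjacent. No such formula defines $\varphi$. Since $m$ was arbitrary, the proposition follows. ∎

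## C Proof of Lemma 4

Let $k=|\Sigma|$. Throughout this section, *bounded* means bounded in terms of $k$, and distances between vectors are measured in the maximum norm.

A *bundle* for a set $A$ is a multiset of $|A|$ symbols. To *deal* a bundle is to give one of its symbols to each node of $A$, using every copy once.

In a $\Sigma$-graph, each node $w\notin A$ determines a bundle for $A$, namely its *column* $\{\!\{e(v,w):v\in A\}\!\}$. We may deal this column again and adjust the conjugate entries. Doing so changes neither $\deg(w,A)$ nor $\sum_{v\in A}\deg(v)$.

### C.1 Two approximate constructions

**Lemma 12.** *There is a constant $C_1=C_1(k)$ with the following property. Given $s$ nodes and a list of bundles of size $s$, we can compute a dealing of all the bundles in which the multiset received by each node is within $C_1$ of the average.*

*Proof.* Put $M=k(2k+1)$. We first divide the nodes into teams of at most $2M$ nodes, and split every bundle among the teams. If $s<M$, we use a single team.

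Otherwise, let $q=\lfloor s/M\rfloor$, so that $M\le s/q<2M$. The teams are the residue classes of $[s]$ modulo $q$. Each has more than $s/q-1$ and at most $2M$ nodes.

The *base* of a bundle is its most frequent symbol, with ties broken by a fixed order. For each pair of symbols $b\ne\sigma$, number the copies of $\sigma$ in the bundles with base $b$ consecutively, one bundle after another. Charge copy $h$ to node $h\bmod s$, and give it to the team of that node.

A bundle with $x$ copies of a non-base symbol charges them to a cyclic interval of length $x$. This is a union of at most two ordinary intervals, so a team receives at most $x/q+2$ of these copies. The base has at least $s/k$ copies. The total number of non-base copies that a team receives from one bundle is therefore at most

$$\frac{s-s/k}{q}+2k\ \le\ \frac sq-\frac Mk+2k\ =\ \frac sq-1.$$

This is less than the size of the team. Fill each team's share up to its size with the base symbol. The team sizes sum to $s$, so this uses exactly the available copies of the base.

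Let $m_b$ be the number of bundles with base $b$. Let $X_{b\sigma}$ be the number of copies of $\sigma$ in them, and let $X_{b\sigma}(W)$ be the number given to team $W$. The charging is cyclic, so

$$\left|\frac{X_{b\sigma}(W)}{|W|}-\frac{X_{b\sigma}}s\right|\le1 .$$

The number of copies of $\sigma$ that team $W$ receives is

$$|W|\,m_\sigma-\sum_{\tau\ne\sigma}X_{\sigma\tau}(W)+\sum_{b\ne\sigma}X_{b\sigma}(W).$$

Thus the average of each team is within $2k$ of the overall average.

It remains to deal the shares inside a team $W$. At most $(2M+1)^k$ different multisets occur as shares. Write each as a sorted word, and deal its $h$-th occurrence cyclically shifted by $h$. Any $|W|$ consecutive occurrences give all members of $W$ the same multiset. Fewer than $|W|$ occurrences of each word are left over. Hence $C_1=2k+2M(2M+1)^k$ suffices. All steps use only sums, ranks and division. ∎

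**Lemma 13.** *Given the vector $m=\sum_{v\in A}\deg(v,A)$ of some $\Sigma$-graph on $A$, we can compute a $\Sigma$-graph on $A$ with the same vector in which every degree is within $4$ of the average.*

*Proof.* Identify $A$ with $\mathbb Z_s$. For $\delta=1,\dots,\lfloor(s-1)/2\rfloor$ in turn, list the *round* of $s$ pairs $(v,v+\delta)$. If $s$ is even, append the pairs $(v,v+s/2)$ with $v<s/2$. Every unordered pair is listed exactly once.

Choose a representative $\sigma$ of each set $\{\sigma,\bar\sigma\}$. Give it to a consecutive run of $m_\sigma$ pairs if $\sigma\ne\bar\sigma$, and of $m_\sigma/2$ pairs otherwise. Since $m$ comes from a $\Sigma$-graph, these lengths are integers with sum $\binom s2$.

A run consists of complete rounds and at most two further pieces. Complete rounds contribute equally to all nodes. Each further piece contributes at most $2$ to any node. ∎

### C.2 Two exact constructions

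**Lemma 14.** *Let $s\ge2k^2$. Every multiset of $s^2$ symbols can be split into $s$ bundles of size $s$ with the following property. Deal the bundles in any way to the rows of an $s\times s$ array, and independently in any way to its columns. Then the array can be filled so that every row and every column contains exactly the multiset dealt to it.*

*Proof.* First remove *pure* bundles, consisting of $s$ equal symbols, for as long as possible. Each symbol then has fewer than $s$ copies. So $rs$ copies remain, for some integer $r<k$.

Next, while at least $2s$ copies remain, remove a *thick* bundle, in which every symbol that occurs has at least $2k$ copies. This is possible for the following reason. The symbols with fewer than $2k$ remaining copies account for fewer than $2k^2\le s$ copies, so the other symbols have at least $s$ copies in total. Take $2k$ copies of each of those other symbols, which makes at most $s$, and complete the bundle with further copies of them.

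If $r\ge1$, the remaining $s$ copies form one *last* bundle.

Now fix the two dealings. We place the bundles on disjoint perfect matchings between rows and columns. In each bundle, the rows that were dealt $\sigma$ must be matched with the columns that were dealt $\sigma$, and the matched positions receive $\sigma$.

Place the last bundle first. No position is occupied yet, so any such matching will do.

Then place the thick bundles one at a time. A symbol with $\mu\ge2k$ copies specifies $\mu$ rows and $\mu$ columns. Fewer than $k$ positions are occupied in any row or column. The free positions of this subarray thus form a bipartite graph with minimum degree at least $\mu/2$. By Hall's theorem, it has a perfect matching.

The positions that are still free now form an $(s-r)$-regular bipartite graph. By König's theorem, it splits into $s-r$ perfect matchings. Use one for each pure bundle. ∎

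Suppose that a set $X$ carries a $\Sigma$-graph, and that some bundles have been dealt to $X$. The *load* $\lambda(v)$ of a node is $\deg(v,X)$ plus the multiset dealt to it.

**Lemma 15.** *If the average load is an integer vector $d$, then some $\Sigma$-graph on $X$ and some dealing of the same bundles give every node the load $d$. If $|X|$ is bounded, they can be computed.*

*Proof.* Among all choices with average load $d$, take one that minimises $\sum_v\|\lambda(v)\|_2^2$. Suppose that some load differs from $d$. Since $d$ is integral, there are nodes $u,u'$ and a symbol $\sigma$ with $\lambda_\sigma(u)\ge\lambda_\sigma(u')+2$.

Form a directed multigraph on $\Sigma$ with the following arcs:

- for each bundle, an arc from the symbol dealt to $u$ to the symbol dealt to $u'$;
- for each $w\in X\setminus\{u,u'\}$, an arc from $e(u,w)$ to $e(u',w)$;
- one arc from $e(u,u')$ to $e(u',u)$.

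At a symbol $\tau$, out-degree minus in-degree equals $\delta_\tau=\lambda_\tau(u)-\lambda_\tau(u')$. No arc leaves the set of symbols reachable from $\sigma$, so the sum of $\delta$ over this set is at most $0$. Hence there is a simple path from $\sigma$ to some $\tau$ with $\delta_\tau\le-1$.

For each arc of this path, exchange its two symbols between $u$ and $u'$, and adjust the conjugate entries. For the third kind of arc, this replaces $e(u,u')$ by its conjugate. The result is again a $\Sigma$-graph with a dealing.

The loads of the other nodes do not change. Node $u$ trades one $\sigma$ for one $\tau$, and $u'$ does the opposite. The sum of squares changes by

$$2(1-\delta_\sigma)+2(1+\delta_\tau)<0,$$

which contradicts minimality.

For bounded $|X|$, describe a solution by the $\Sigma$-graph on $X$ and, for each word in $\Sigma^X$, the number of bundles dealt as that word. This is a tuple of bounded length. It must use the right number of bundles of each multiset and give each node the load $d$, and both conditions are definable. Take the least such tuple. Assign words to bundles according to their ranks among the equal bundles. ∎

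### C.3 The reconstruction

Let $d(v)$ be the degree of $v$ in the unknown graph $e$. We compute it by summing the table. Put $R=2k^2$. Call a class of $\mathcal A$ *small* if it has fewer than $R$ nodes, and *large* otherwise. Let $U_0$ be the union of the small classes. Order the large classes by their least elements.

**Step 1: bounded error.** Label the pairs as follows.

- Between two small classes $A,A'$, possibly equal, take the least labelling that realises all the table entries $\deg(v,A')$ for $v\in A$ and $\deg(w,A)$ for $w\in A'$. One exists because $e$ does, and the search has bounded size.
- From $w\in U_0$ to a large class $A$, use the prescribed multiset $\deg(w,A)$ in sorted order.
- From a large class $A$ to a later large class $A'$, use the prescribed multiset $\sum_{v\in A}\deg(v,A')$ in sorted order.
- Inside a large class, use Lemma 13.

From now on, $\deg$ refers to the graph under construction. Every node of $U_0$ has the correct degree, and every large class has the correct sum of degrees.

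We apply Lemma 12 in two stages. In the first, each large class $A$ deals again the columns of all nodes in $U_0$ and in later large classes. In the second, each large class deals again the columns of all nodes in earlier large classes. Within one stage, different classes work on disjoint sets of pairs, so they can act simultaneously.

Both stages preserve the degrees in $U_0$ and the degree sum of every large class. Moreover, the second stage preserves $\deg(v,A')$ whenever $A'$ is later than the class of $v$.

The degree of a node in a large class $A$ is now the sum of three vectors: one from inside $A$, and one from each stage. These are within $4$, $C_1$ and $C_1$ of their respective averages over $A$. The averages sum to $d(v)$, because $d$ is constant on $A$. So the errors

$$\varepsilon(v)=\deg(v)-d(v)$$

have norm at most $C=2C_1+4$, and they sum to zero on every large class.

**Step 2: cells.** Let $Z$ be the finite set of vectors in $\mathbb Z^\Sigma$ of norm at most $C$. Consider the vectors $x\in\mathbb N^Z$ with $\sum_z x_z z=0$. By Dickson's lemma, only finitely many of them are minimal among the nonzero ones. Call these $g_1,\dots,g_b$. Repeated subtraction shows that every such $x$ is a sum of minimal ones. The vectors $g_j$ depend only on $\Sigma$. Let $D$ be the largest of their coordinate sums.

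For a large class, let $x_z$ count its nodes with error $z$. Compute the least tuple $(a_1,\dots,a_b)$ with $x=\sum_j a_jg_j$. Hand out the nodes of each error value, in increasing order, to the $a_1$ copies of $g_1$, then to the $a_2$ copies of $g_2$, and so on. Ranks and division suffice for this. The class is now cut into pieces of at most $D$ nodes, each with error sum zero.

Merge consecutive pieces, $R$ at a time, into *cells*, and add any remaining pieces to the last cell. If there are fewer than $R$ pieces, let the whole class be one cell. Every cell $X$ then satisfies

$$R\le|X|\le2RD,\qquad \sum_{v\in X}\deg(v)=|X|\,d_X,\tag{1}$$

where $d_X$ is the common value of $d$ on $X$.

**Step 3: exact repair.** Run one phase for each $s=R,\dots,2RD$. The number of phases is bounded. In phase $s$, the cells of size $s$ are *active*. We give each active cell $X$ the following bundles.

- It receives the column of every node that lies in no active cell.
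- For each later active cell $Y$, in the order of least elements, split the multiset of current symbols on $X\times Y$ by Lemma 14. Give the resulting $s$ bundles to $X$, and their conjugates to $Y$.

By (1), these bundles and the current labelling inside $X$ have average load $d_X$. Apply Lemma 15 to all active cells simultaneously. This determines new labels inside each active cell, and on all pairs between an active and an inactive node.

For two active cells $X,Y$, the bundles of $X\times Y$ have now been dealt once to $X$ and, through their conjugates, once to $Y$. Lemma 14 fills $X\times Y$ consistently with both dealings. Since $s$ is bounded, both uses of Lemma 14 are finite look-up tables.

After the phase, the degree of each active node equals its load, which is $d(v)$. An inactive node keeps its degree, because its columns were only dealt again. Thus (1) persists for the cells still to be treated, and nodes that are already correct stay correct. After the last phase, every node $v$ has degree $d(v)$. ∎

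## D Proof of Theorem 3

**Naming the colours.** Lemma 11, applied to the bits of the initial colour, gives a term $\mathrm{rk}_0(x)$. Given $\mathrm{rk}_\ell$, put

$$D_\ell(v,j,\sigma)=\big|\{w\in N_\sigma(v):\mathrm{rk}_\ell(w)=j\}\big|\qquad(j\in[n]).$$

For each $\sigma$, this is an $\mathcal L$-term. Apply Lemma 11 to the vector consisting of $\mathrm{rk}_\ell(v)$ and all the numbers $D_\ell(v,j,\sigma)$. This gives $\mathrm{rk}_{\ell+1}$. By induction, $\mathrm{rk}_\ell$ and $\chi_\ell$ induce the same partition of $V$.

**Moving to numbers.** The *record* of $v$ consists of its initial colour, $\mathrm{rk}_{L-1}(v)$, $\mathrm{rk}_L(v)$ and all the numbers $D_L(v,j,\sigma)$. Let $\rho(x)$ rank the records, again by Lemma 11. For $i\in[n]$, let $\rho_i$ be the least number such that more than $i$ nodes satisfy $\rho(y)\le\rho_i$. Put

$$\mathrm{pos}(x)=\sum_{j<\rho(x)}\#y.\big(\rho(y)=j\big).$$

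For any given node $v$, there is a bijection $\beta:[n]\to V$ with $\rho(\beta(i))=\rho_i$ for all $i$ and with $\beta(\mathrm{pos}(v))=v$.

The bijection need not be definable, but the record of $\beta(i)$ is definable and does not depend on the choice of $\beta$. Its entry $\theta$ has value $d$ exactly when $\exists y\,(\rho(y)=\rho_i\wedge\theta(y)=d)$. We may therefore identify $V$ with $[n]$ through $\beta$, and use all records as tables of numbers.

**What must be preserved.** Call the $\chi_{L-1}$-classes of $G$ *coarse* and its $\chi_L$-classes *fine*. It suffices to compute a graph $G^*$ with the same initial colours such that

$$|N_\sigma^{G^*}(v)\cap B|=|N_\sigma^G(v)\cap B|\quad\text{for all }v,\ \sigma\text{ and coarse classes }B.\tag{2}$$

Indeed, for $\ell<L$, every $\chi_\ell$-class is a union of coarse classes. So (2) and induction show that each node has the same colours $\chi_0,\dots,\chi_L$ in the two graphs.

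The counts in (2) are constant as $v$ ranges over a fine class. The records give the counts from every node into every fine class. These are the hypotheses of Lemma 4.

**Arrays.** Lemma 4 also applies to a rectangular array over a fixed alphabet $\Gamma$, with a set $X$ of rows and a disjoint set $Y$ of columns. Use the symbols $(\gamma,+)$ and $(\gamma,-)$, conjugate to each other, and a self-conjugate symbol $*$. An entry $\gamma$ at $(x,y)$ becomes $e(x,y)=(\gamma,+)$. Pairs inside $X$ or inside $Y$ receive $*$.

In the reconstructed graph, nodes of $X$ have no minus symbols and nodes of $Y$ have no plus symbols. So plus symbols occur only from $X$ to $Y$. Each node of $X$ has $|Y|$ of them, so they fill $X\times Y$. We obtain an array with the original row and column multisets.

**The full view.** For each coarse class $B$, apply Lemma 4 to the pair types inside $B$. For each unordered pair of distinct coarse classes $B,B'$, apply the array version to the pair types on $B\times B'$. In both cases, use the partition into fine classes. These instances concern disjoint sets of node pairs. Together they define $G^*$ and establish (2).

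**The plain view.** Treat each relation separately.

- For an undirected relation, proceed as in the full view, with the two symbols "edge" and "non-edge". Non-edge counts are obtained from edge counts and class sizes.
- For a two-way relation $r$, apply the array version to the adjacency matrix of $r$ on each ordered pair $(B,B')$ of coarse classes. Use two disjoint copies when $B=B'$. The row data come from $r$ and the column data from its inverse. Define the inverse relation in $G^*$ by transposition.
- For a one-way relation $r$, join $v$ to the first $|N_r^G(v)\cap B|$ nodes of each coarse class $B$.

Again (2) holds, and $G^*$ obeys the declarations of all relations.

All of this uses only operations on numbers, applied to tables defined in $\mathcal L$ without free node variables. Hence the formulas that define $G^*$ belong to $\mathcal L$. ∎

## E Proof of Theorems 2 and 7

Use the plain view for Theorem 2 and the full view for Theorem 7. Let $\mathcal L$ be the corresponding logic. By Lemmas 9 and 10, every $\mathcal L$-classifier is captured by the corresponding architecture. It is also in FO+C.

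Conversely, suppose that $\varphi(x)\in\mathrm{FO{+}C}$ is captured by a network with at most $L$ layers, where $L\ge1$. By Lemma 9 and Theorem 3,

$$G\models\varphi(v)\iff G^*\models\varphi(\mathrm{pos}(v)).\tag{3}$$

If we work on a class as in Theorem 7, choose $L$ large enough that the class is closed under $\equiv_L$. Then $G^*$ lies in the class, and (3) still holds.

Replace every node variable of $\varphi$ by a fresh number variable, bounded by $n$ wherever it is counted. Replace node equality by equality of numbers. Replace each graph atom by the formula that defines it in $G^*$. The result $\varphi^*(i)$ belongs to $\mathcal L$, has no free node variable, and holds in $G$ exactly when $G^*\models\varphi(i)$. By (3), the $\mathcal L$-formula

$$\exists i<n\ \big(i=\mathrm{pos}(x)\wedge\varphi^*(i)\big)$$

is equivalent to $\varphi(x)$. ∎

Corollary 7.1 follows because FO is contained in FO+C.

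For Corollary 7.2, note that the class of simple graphs is closed under $\equiv_1$ in the full view. On this class, the two views give the same relations $\equiv_L$. Indeed, the nonempty pair types are the single relations. The colours in the remaining neighbourhood are obtained by subtracting the node and its neighbours from the global multiset. By Lemma 9, R²-GNN and R²-GNN$\circ F$ therefore coincide on this class, and Theorem 7 applies. ∎

## F Proof of Theorem 5

All features will be Boolean vectors of polynomial length. Sum aggregation and sum readout then produce integers between $0$ and $n$. For an integer $z$, the expression

$$\mathrm{ReLU}(z-j+1)-\mathrm{ReLU}(z-j)$$

is the truth value of $z\ge j$. This converts the sums to unary notation, and it also simulates a threshold gate.

Every fixed computation in the sense of Appendix A has threshold circuits of polynomial size and constant depth. To build them, use gates for each subexpression, each assignment to its number variables, and each possible value. Counting terms become threshold gates. Consequently, a combination function can perform any such computation.

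Suppose that each node holds the one-hot code of $\mathrm{rk}_\ell(v)$. One aggregation gives it all the numbers $D_\ell(v,j,r)$. To carry out Lemma 11, the node writes the indicator vector of the set

$$\{(t,\,h_t(v),\,i,\,a(v,i)):1\le t\le p-m,\ i<m\}.$$

One readout tells every node which of these tuples occur. Each node then finds the least good $t$ and its own new rank.

After $O(L)$ layers, each node holds its record and $\rho(v)$. One more readout of indicator vectors gives every node the record and the multiplicity belonging to each value of $\rho$. The last combination function computes $G^*$ and $\mathrm{pos}(v)$ as in Appendix D, and applies the given circuit to them. By Lemma 9 and Theorem 3, its output is

$$c(G^*,\mathrm{pos}(v))=c(G,v).$$

This function has size $O(S)+n^{O(1)}$ and depth $O(\Delta)$. All the others have polynomial size and constant depth. ∎

## G Proof of Theorem 8

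The collapse $H$ is a bijection between temporal graphs and graphs over the time-indexed predicates. Items 2 and 3 are therefore instances of Theorems 2 and 7.

For item 1, fix $L\ge1$ and define colours $\chi_{t,\ell}$ for $1\le t\le T$ and $0\le\ell\le L$. The colour $\chi_{t,0}(v)$ consists of the unary facts of $v$ at time $t$ and, if $t>1$, the colour $\chi_{t-1,L}(v)$. The colour $\chi_{t,\ell+1}$ is obtained from $\chi_{t,\ell}$ by one plain refinement round in $G_t$. Call two pointed temporal graphs *equivalent* if a bijection preserves $\chi_{T,L}$ and the distinguished node.

Apply the induction of Lemma 9 to the snapshots in turn. It shows that an R²-TGNN with at most $L$ layers per snapshot is invariant under this equivalence. Conversely, an R²-TGNN can compute $\chi_{T,L}$ and read out its multiset, so it captures every invariant classifier.

Now fix the multiset of colours $\chi_{T,L}$. We claim that a chronological expression with times at most $t$ and at most $\ell\le L$ nested guards is determined by its number arguments and the colour $\chi_{t,\ell}$ of its node. This follows by induction, as in Lemma 10. A guard of time $t$ uses one round at time $t$. A term guarded at time $t'<t$ contains no later predicates, so it is determined by $\chi_{t',L}$ and hence by $\chi_{t,0}$. A global count is determined by the fixed multiset. Thus every chronological classifier is captured.

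For the other inclusion, use Lemma 11 to define ranks $\mathrm{rk}_{t,\ell}$ for these colours. These terms are chronological and contain only times at most $t$. Let the record of a node contain, for every $t$:

- its unary facts at time $t$;
- its ranks $\mathrm{rk}_{t,L-1}$ and $\mathrm{rk}_{t,L}$;
- for each relation $r$, its number of $r^t$-neighbours of each rank $\mathrm{rk}_{t,L}$.

All entries are chronological terms. Move these records to $[n]$ as in Appendix D. For each $t$, rebuild the relations of time $t$, using the $\chi_{t,L-1}$-classes as coarse classes and the $\chi_{t,L}$-classes as fine classes.

By (2) and induction on $(t,\ell)$, all colours $\chi_{t,\ell}$ are preserved. The rebuilt temporal graph is therefore equivalent to the input. Neither the reconstruction nor the substitution of Appendix E places any of these terms under a further guard, so the resulting formula is chronological. ∎
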